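# Linear Dueling Bandits on the Sphere with Few Distinct Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learning objective is tuned from preference feedback, every distinct bandit arm is a model that has to be trained. Ding and Zhou [2018] cast this task as a logistic dueling bandit with linear values on the unit sphere of $\mathbb R^K$, where each arm is compared with its predecessor. For a parameter of norm at most one, they obtain regret $\tilde O(K^{3/2}\sqrt T)$ with $T+1$ distinct arms. In the same setting, we obtain regret $O(\sqrt{KT(K+\log(1/\delta))})$ with probability $1-\delta$, using only $K+2$ arms. This regret is optimal up to a constant whenever it is below $T$ and $\delta\le1/8$, and $K+1$ arms force regret linear in $T$. We then allow any known norm bound $B\ge1$, where a trade-off between arms and regret appears. For fixed $K$, $m$ and confidence level, $m(K+2)+1$ arms suffice for regret $O(\sqrt T+BT^{2^{-m}})$, and $m(K-1)+2$ arms are necessary to guarantee it for all $B$ and $T$. The lower bound holds for fully adaptive, randomized learners.

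## 1 Introduction

A training objective is often a weighted sum of $K$ losses, and the best weights depend on a performance measure that can only be probed by comparing trained models. Ding and Zhou [2018] proposed to learn the weights with a dueling bandit. An arm is a unit vector $\mathbf w$, its value is $\mathbf w^\top\theta$ for an unknown $\theta$, and an oracle compares the current arm with the previous one through a logistic model. Their main theorem bounds the regret of the algorithm DL$^2$M by $\tilde O(K^{3/2}\sqrt T)$ with high probability, provided that $\|\theta\|\le1$.

This setting has a second cost besides regret. A stored model can be reused, but a new arm requires a new training run. For this reason, Ding and Zhou present the halving of the number of arms, from about $2T$ to about $T$, as the main advantage of their algorithm.

Two questions follow. One is how many arms optimal regret really requires. The other is what happens when $\|\theta\|$ is large. With the link function fixed, the norm measures how reliable the oracle is, so bounding it by one is a real restriction. The synthetic experiments of Ding and Zhou, for example, multiply the logits by $100$.

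We address both questions with an algorithm called FADL, for Few-Arm Dueling Learning. First, for $\|\theta\|\le1$, it attains the optimal order of regret in $K$, $T$ and $\delta$ with $K+2$ arms, the fewest that permit sublinear regret. Second, for $\|\theta\|\le B$ with $B$ known, every further $K+2$ arms halve the exponent of $T$ in the term that depends on $B$. Our main technical result shows that no learner can halve this exponent at a rate better than once per $K-1$ arms.

Table 1 summarizes the bounds, with $D=K(K+\log(m/\delta))$.

| Result | Norm bound | Distinct arms | Regret |
|---|---|---|---|
| Ding and Zhou [2018] | $1$ | $T+1$ | $\tilde O(K^{3/2}\sqrt T)$ |
| Theorem 1(b), $m=1$ | $1$ | $K+2$ | $O(\sqrt{DT})$ |
| Theorem 3(b), any learner | $1$ | $K+1$ | $\Omega(T/K^3)$ |
| Theorem 1(a) | $B$ | $m(K+2)+1$ | $O(\sqrt{DT}+mBD(T/D)^{2^{-m}})$ |
| Theorem 2, any learner, large $T$ | $B$ | $m(K-1)+2$ | $\Omega_{K,m}(BT^{2^{-m}}/\log^2T)$ |

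Table 1: Regret against the number of distinct arms.

## 2 Related Work

Continuous dueling bandits were studied in [Yue and Joachims, 2009] and [Kumagai, 2017]. For linear values, regret $\tilde O(K\sqrt T)$ is now known [Saha, 2021; Li *et al.*, 2024]. Following work on logistic bandits [Abeille *et al.*, 2021], Ben Yahmed *et al.* [2026] confine the inverse slope of the link, which is exponential in $B$, to lower-order terms. Thus the removal of a factor $\sqrt K$ and a leading term without this slope are not new in themselves. Our contribution is to obtain such regret without logarithmic factors in $T$, from a number of arms independent of $T$, and to prove nearly matching limits on that number.

With numerical rewards, Abeille *et al.* [2025] prove regret $O(K\sqrt T\log T)$ for Thompson sampling on smooth, strongly convex sets. Gopalan [2026] and Wang [2026] obtain expected regret $O(K\sqrt T)$ on general compact sets.

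The closest work is [Zhang *et al.*, 2025], which follows the explicit exploration approach of [Rusmevichientong and Tsitsiklis, 2010]. Its algorithm explores a fixed basis for a duration set by an estimate of $\|\theta\|$ and then commits. Its expected regret is $O(K\sqrt T+K\|\theta\|)$. The one-stage case of FADL adapts this idea to consecutive duels and to high-probability bounds. With rewards, however, one basis serves at every norm. Theorem 2 shows that with preferences no fixed number of arms gives a guarantee of that form.

Doubly exponential schedules are familiar from batched bandits [Perchet *et al.*, 2016; Gao *et al.*, 2019], and we borrow one. Lower bounds for batches do not apply here, since our learner may react to every answer and switch among old arms in every round. Rescaling a measurement to avoid saturation is reminiscent of the zooming quantizers of [Brockett and Liberzon, 2000]. Theorem 3(a) uses standard information-theoretic arguments. To our knowledge, the trade-off in Theorems 1 and 2 is new.

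## 3 Dueling Bandit Learning with Few Arms

Let $K\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $\mathcal W$ be the unit sphere of $\mathbb R^K$. The learner knows $T$ and a bound $B\ge1$ on $\|\theta\|$. It first chooses $\mathbf w_0\in\mathcal W$. In round $t$ it chooses $\mathbf w_t\in\mathcal W$ and receives $r_t\in\{-1,1\}$. Conditionally on the past,

$$\Pr(r_t=1)=\mu\big((\mathbf w_t-\mathbf w_{t-1})^\top\theta\big),\qquad \mu(z)=1/(1+e^{-z}).$$

The regret is the quantity bounded in Theorem 1 of [Ding and Zhou, 2018]:

$$\Delta_T=\sum_{t=1}^T\mathrm{gap}(\mathbf w_t),\qquad \mathrm{gap}(\mathbf w)=\|\theta\|-\mathbf w^\top\theta=\frac{\|\theta\|}2\|\mathbf w-\mathbf u\|^2, \tag{1}$$

where $\mathbf u=\theta/\|\theta\|$. The regret vanishes if $\theta=0$, so we exclude that case.

A learner *uses at most $N$ arms* if the set $\{\mathbf w_0,\dots,\mathbf w_T\}$ always has at most $N$ elements. It *guarantees regret $R$ at level $(B,\delta)$* if $\Pr(\Delta_T>R)\le\delta$ for every $\theta$ with $\|\theta\|\le B$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

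FADL works in stages. It maintains a center $\mathbf x\in\mathcal W$, a radius $\alpha\in(0,2]$ and a scale $g>0$. This state is called *valid* if

$$\|\mathbf u-\mathbf x\|\le\alpha\quad\text{and}\quad\|\theta\|\alpha^2\le g. \tag{2}$$

Let $P_{\mathbf x}$ be the orthogonal projection onto $\mathbf x^\perp$. Errors are measured in the local norm

$$\|\mathbf v\|_{\mathbf x,\alpha}^2=\alpha^2\|P_{\mathbf x}\mathbf v\|^2+\alpha^4(\mathbf x^\top\mathbf v)^2 .$$

A *design* is a list of $K$ pairs of arms $(\mathbf a_i,\mathbf a_i')$. We write $Z$ for the matrix with rows $(\mathbf a_i-\mathbf a_i')^\top$. The arms of each pair must be close enough that their comparison remains noisy, because the frequency of wins then reveals the difference of their values.

For a state with $g\ge1$, take an orthonormal basis $\mathbf f_1,\dots,\mathbf f_{K-1}$ of $\mathbf x^\perp$ and put

$$h=\frac{\alpha}{2g},\qquad \mathbf f_0=-\frac{\mathbf f_1+\dots+\mathbf f_{K-1}}{\sqrt{K-1}},$$

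$$\mathbf y=\sqrt{1-\tfrac{\alpha^2}4}\,\mathbf x+\tfrac\alpha2\mathbf f_1,\qquad \mathbf y'=-\tfrac\alpha2\mathbf x+\sqrt{1-\tfrac{\alpha^2}4}\,\mathbf f_1 .$$

The *local design* has at most $K+2$ distinct arms:

$$\begin{aligned}
\mathbf a_i&=\sqrt{1-h^2}\,\mathbf x+h\mathbf f_i, & \mathbf a_i'&=\sqrt{1-h^2}\,\mathbf x+h\mathbf f_0\qquad(1\le i<K),\\
\mathbf a_K&=\sqrt{1-h^2}\,\mathbf y+h\mathbf y', & \mathbf a_K'&=\sqrt{1-h^2}\,\mathbf y-h\mathbf y'.
\end{aligned}\tag{3}$$

When $B=1$ and there is only one stage, we use the *element design* instead. It consists of $\mathbf a_i=\mathbf e_i$ and $\mathbf a_i'=\mathbf 1/\sqrt K$ for $1\le i\le K$, so it has $K+1$ arms.

A *sweep* plays $\mathbf a_1',\mathbf a_1,\dots,\mathbf a_K',\mathbf a_K$ in $2K$ consecutive rounds. It records the answer received at each $\mathbf a_i$ and ignores the others. After $n$ sweeps, let $\bar r_i$ be the average recorded answer for pair $i$, clipped to $[-\tanh1,\tanh1]$. Define

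$$\hat\theta_n=Z^{-1}\big(2\operatorname{artanh}\bar r_i\big)_{i=1}^K. \tag{4}$$

The invertibility of $Z$ is part of Lemma 1 below.

For $m$ stages, set $\Lambda=K+\log(m/\delta)$, $D=K\Lambda$ and $\rho=(T/D)^{2^{-m}}$. The scales are

$$g_j=\max\{4B\rho^{1-2^j},1\}\quad(0\le j<m),\qquad g_m=g_{m-1}\sqrt{D/T}. \tag{5}$$

Algorithm 1 gives the procedure. It takes $\mathbf w_0=\mathbf w_1$ and halts after $T$ rounds, even in the middle of a stage.

---

**Algorithm 1** Few-Arm Dueling Learning (FADL)

1. **Input** $T,B,m,\delta$. Set $\mathbf x\leftarrow\mathbf 1/\sqrt K$ and $\alpha\leftarrow2$. If $T<D$, go to line 8.
2. **for** $j=1$ **to** $m$ **do**
3. &emsp;Take the local design for $(\mathbf x,\alpha,g_{j-1})$, or the element design if $B=m=1$.
4. &emsp;Set $\bar n\leftarrow\lceil(14400\,g_{j-1}/g_j)^2\Lambda\rceil$ and $b\leftarrow2400\,g_{j-1}\sqrt{\bar n\Lambda}$.
5. &emsp;Run fresh sweeps $n=1,2,\dots$ until $n\|\hat\theta_n\|_{\mathbf x,\alpha}\ge b$ or $n=\bar n$. Let $\tau$ be the final $n$.
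6. &emsp;If the threshold $b$ was reached, set $\mathbf x\leftarrow\hat\theta_\tau/\|\hat\theta_\tau\|$. In either case, set $\alpha\leftarrow\alpha\sqrt{\tau/\bar n}$.
7. **end for**
8. Play $\mathbf x$ in all remaining rounds.

---

**Theorem 1.** *Let $K\ge2$ and $T,m\ge1$ be integers, let $B\ge1$, and let $\delta\in(0,1)$.*

*(a) FADL uses at most $m(K+2)+1$ arms. If $\|\theta\|\le B$, then with probability at least $1-\delta$,*

$$\Delta_T\le C\Big(\sqrt{DT}+mBD\,(T/D)^{2^{-m}}\Big),\qquad D=K\big(K+\log(m/\delta)\big).$$

*(b) For $B=m=1$, FADL uses at most $K+2$ arms. If $\|\theta\|\le1$, then with probability at least $1-\delta$,*

$$\Delta_T\le C\sqrt{KT\big(K+\log(1/\delta)\big)}.$$

The next two theorems apply to all learners, including randomized ones.

**Theorem 2.** *Let $K,N\ge2$ and $B,\gamma\ge1$. If a learner uses at most $N$ arms and guarantees regret $\gamma B$ at level $(B,1/2)$, then*

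$$\gamma\ge\frac{T^{\beta}}{K(12N)^{8(N+1)}\log^2(200T)},\qquad\beta=2^{-(N-2)/(K-1)}.$$

**Theorem 3.** *Suppose that a learner guarantees regret $R$ at level $(1,\delta)$.*

*(a) If $\delta\le1/8$, then $R\ge c\min\{T,\sqrt{KT(K+\log(1/\delta))}\}$, however many arms it uses.*

*(b) If $\delta\le1/2$ and it uses at most $K+1$ arms, then $R\ge cT/K^3$.*

**Remark 1** Fix $K$ and $m$, and take $\delta=1/2$. Let $N_m$ be the least number of arms with which regret $O(\sqrt T+BT^{2^{-m}})$ can be guaranteed for all $B$ and $T$. Then

$$m(K-1)+2\le N_m\le m(K+2)+1 .$$

The upper bound is Theorem 1. For the lower bound, take $B=\sqrt T\to\infty$ in Theorem 2, which forces $\beta\le2^{-m}$. The two sides differ by a factor of at most $1+3/(K-1)$.

**Remark 2** The choice $m=\lceil\log_2\log_2(16B)\rceil$ gives regret $O(\sqrt{DT}+mBD)$ at every horizon. Indeed, if $T/D\le(mB)^4$, then $\rho\le C$. Otherwise $m\ge2$ gives $mB\rho\le\sqrt{T/D}$. This choice uses $(K+2+o(1))\log_2\log B$ arms as $B\to\infty$ with $K$ fixed.

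Conversely, fix $p\ge0$ and suppose that $N$ arms guarantee regret $O((\sqrt T+B)\log^p(BT))$ at level $(B,1/2)$. For $T=\lceil B^2\rceil$, Theorem 2 gives $\beta\log B=O(N\log N+\log\log B)$. Hence $N\ge(K-1-o(1))\log_2\log B$.

**Remark 3** Without a regularizer, objective adaptation uses the nonnegative part of the sphere, which the theorem of Ding and Zhou does not cover. Theorem 1(b) extends to this domain when $\theta$ has nonnegative entries. The element design already lies in the domain. Replace the final arm by its normalized positive part, or by $\mathbf e_1$ if that part is zero. This cannot decrease its value. The arms $\mathbf e_i$ correspond to the element hypotheses that Ding and Zhou train in advance, so only two further hypotheses are needed.

## 4 Regret Analysis of FADL

Write $S=\|\theta\|$. For a state $(\mathbf x,\alpha,g)$, write $s=S\alpha^2$ and $\|\cdot\|_*=\|\cdot\|_{\mathbf x,\alpha}$. In a valid state, $\|P_{\mathbf x}\theta\|\le S\alpha$. Together with $\alpha\ge\alpha^2/2$, this gives

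$$s/2\le\|\theta\|_*\le\sqrt2\,s,\qquad s\le g. \tag{6}$$

**Lemma 1.** *Every design used by FADL satisfies $\|\mathbf v\|_*\le5g\|Z\mathbf v\|$ for all $\mathbf v$. If the state is valid, then $\|Z\theta\|_\infty\le2$ and every arm of the design has gap at most $3s$.*

*Proof.* Consider the local design. In the basis $\mathbf f_1,\dots,\mathbf f_{K-1}$, its first $K-1$ rows form the matrix $h(I+\mathbf 1\mathbf 1^\top/\sqrt{K-1})\succeq hI$. Its last row is $2h\mathbf y'^\top$. Put $p=\|P_{\mathbf x}\mathbf v\|$ and $q=2|\mathbf y'^\top\mathbf v|$. Then

$$\|Z\mathbf v\|^2\ge h^2(p^2+q^2),\qquad\alpha|\mathbf x^\top\mathbf v|\le2p+q\le\sqrt{5(p^2+q^2)}.$$

Therefore $\|\mathbf v\|_*^2\le6\alpha^2(p^2+q^2)\le24g^2\|Z\mathbf v\|^2$.

In a valid state, the first $K-1$ entries of $Z\theta$ have absolute value at most $2hS\alpha\le1$. The last has absolute value at most $2h(S\alpha/2+S\alpha)\le3/2$. Since $2-2\sqrt{1-t^2}\le2t^2$ on $[0,1]$, each arm lies within $\sqrt2(\alpha/2+h)\le\sqrt2\alpha$ of $\mathbf x$. By (1), its gap is at most $(1+\sqrt2)^2s/2\le3s$.

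The element design is used with $\alpha=2$ and $g=4$. Here $Z=I-\mathbf 1\mathbf 1^\top/\sqrt K$ has singular values $1$ and $\sqrt K-1\ge0.4$. Thus $\|\mathbf v\|_*\le4\|\mathbf v\|\le10\|Z\mathbf v\|$. All value differences and gaps are at most $2S$, and validity gives $S\le1$. ∎

**Lemma 2.** *Fix a valid state and an integer $n_*\ge1$. With probability at least $1-\delta/m$,*

$$n\|\hat\theta_n-\theta\|_*\le50g\sqrt{n_*\Lambda}\qquad\text{for all }n\le n_*.$$

*Proof.* The recorded answers are independent signs, with mean $\tanh((Z\theta)_i/2)$ for pair $i$. Let $\mathbf M_n\in\mathbb R^K$ collect their centered sums over $n$ sweeps. By Hoeffding's lemma, each coordinate $X$ of $\mathbf M_{n_*}$ satisfies $\mathbb Ee^{tX}\le e^{n_*t^2/2}$. Averaging over $t\sim\mathcal N(0,1/(2n_*))$ gives $\mathbb Ee^{X^2/(4n_*)}\le\sqrt2$.

Doob's inequality for the submartingale $\exp(\|\mathbf M_n\|^2/(4n_*))$ now yields

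$$\Pr\Big(\max_{n\le n_*}\|\mathbf M_n\|>2\sqrt{n_*\Lambda}\Big)\le2^{K/2}e^{-\Lambda}\le\delta/m .$$

By Lemma 1, the means lie in $[-\tanh1,\tanh1]$. On this interval $2\operatorname{artanh}$ is Lipschitz with constant $2\cosh^21<5$. Hence $n\|Z(\hat\theta_n-\theta)\|\le5\|\mathbf M_n\|$, and Lemma 1 finishes the proof. ∎

**Lemma 3.** *Suppose that stage $j$ starts in a valid state, and write $g=g_{j-1}$ and $g'=g_j$. With conditional probability at least $1-\delta/m$, the complete stage has regret at most $CDg^2/g'$ and ends in a valid state with scale $g'$.*

*Proof.* Let $\phi=\|\theta\|_*$ and $n_*=\min\{\bar n,\lceil2b/\phi\rceil\}$. Both are determined at the start of the stage. On the event of Lemma 2,

$$n\|\hat\theta_n-\theta\|_*\le\frac b{48}\sqrt{n_*/\bar n}\le\frac b{48}\qquad(n\le n_*). \tag{7}$$

If $n_*=\lceil2b/\phi\rceil$, then (7) shows that the threshold is reached by sweep $n_*$. Thus $\tau\le n_*$ in all cases. By (6), $b\ge\phi$, so $\tau\le3b/\phi$ and

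$$s\tau\le6b. \tag{8}$$

By Lemma 1, the regret of the stage is at most $2K\tau\cdot3s\le36Kb$. Stages are run only when $T\ge D$, in which case $g'\le g$. The definitions of $\bar n$ and $b$ then give $b\le C\Lambda g^2/g'$, which proves the regret claim.

Let $\mathbf x'$ and $\alpha'=\alpha\sqrt{\tau/\bar n}$ be the new center and radius. By (8),

$$S\alpha'^2=s\tau/\bar n\le14400\,g\sqrt{\Lambda/\bar n}\le g'.$$

It remains to show $\|\mathbf x'-\mathbf u\|\le\alpha'$. If the threshold was not reached, the center and radius are unchanged, and this holds.

If it was reached, (7) gives $\tau\phi\ge b/2$, so $n_*\le4\tau$. Using (7) and (6),

$$\varepsilon:=\|\hat\theta_\tau-\theta\|_*\le\frac b{24\tau}\sqrt{\tau/\bar n}\le\frac s8\sqrt{\tau/\bar n}.$$

Write $\hat\theta_\tau-\theta=\mathbf v+\eta\mathbf x$ with $\mathbf v\perp\mathbf x$. Then $\|\mathbf v\|\le\varepsilon/\alpha$ and $|\eta|\le\varepsilon/\alpha^2\le S/8$. In the decomposition

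$$\hat\theta_\tau=(S+\eta)\mathbf u+\big[\mathbf v+\eta(\mathbf x-\mathbf u)\big],$$

the bracket has norm at most $2\varepsilon/\alpha$. Nonzero vectors satisfy $\big\|\mathbf a/\|\mathbf a\|-\mathbf b/\|\mathbf b\|\big\|\le2\|\mathbf a-\mathbf b\|/\|\mathbf b\|$. Consequently,

$$\|\mathbf x'-\mathbf u\|\le\frac{4\varepsilon/\alpha}{S/2}=\frac{8\alpha\varepsilon}s\le\alpha'. \qquad∎$$

*Proof of Theorem 1.* The arm counts follow from the sizes of the designs and the single final arm. If $T<D$, then $\Delta_T\le2BT\le2BD\rho$, which suffices.

Let $T\ge D$. Gaps are nonnegative, so we may bound the regret as if every stage were completed. The initial state is valid because $\alpha=2$ and $g_0=4B$. By Lemma 3 and a union bound, all stages succeed with probability at least $1-\delta$. The final arm then has gap at most $g_m/2$, and

$$\Delta_T\le CD\sum_{j=1}^m\frac{g_{j-1}^2}{g_j}+Tg_m .$$

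For $j<m$, (5) gives $g_{j-1}^2/g_j\le4B\rho$. Since $\rho^{2^{m-1}}=\sqrt{T/D}$, the remaining terms satisfy

$$Dg_{m-1}^2/g_m=Tg_m=g_{m-1}\sqrt{DT}\le\sqrt{DT}+4BD\rho .$$

This proves (a). For $B=m=1$ we have $D\rho=\sqrt{DT}$, which gives (b). ∎

## 5 Lower Bounds

### 5.1 The Trade-off between Arms and Regret

The proof of Theorem 2 has two ingredients. First, we simulate the oracle by Gaussian observations, so that each new arm changes the posterior precision by a fixed scalar factor and a rank-one term. The size of that term is limited, because an arm chosen under large uncertainty is too costly to play often. Second, the following lemma bounds how fast such updates can raise the smallest eigenvalue.

**Lemma 4.** *Let $M>1$ and $W_0=I_d$. Suppose that each $W_j-W_{j-1}$ is positive semidefinite of rank at most one, and that*

$$\det W_j/\det W_{j-1}\le M\lambda_{\min}(W_{j-1}).$$

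*Then $M\lambda_{\min}(W_k)\le M^{2^{k/d}}$ for every $k$.*

*Proof.* Let $\nu_1\le\dots\le\nu_d$ be the logarithms of the eigenvalues of $MW_{j-1}$. Define $\nu_i'$ in the same way from $MW_j$. All these numbers are positive.

Eigenvalues interlace under a rank-one update, so the intervals $[\nu_i,\nu_i']$ have disjoint interiors and lie in $[\nu_1,\infty)$. By hypothesis, their total length is at most $\nu_1$. Since $1/t$ is decreasing,

$$\sum_i\log\frac{\nu_i'}{\nu_i}=\sum_i\int_{\nu_i}^{\nu_i'}\frac{dt}t\le\int_{\nu_1}^{2\nu_1}\frac{dt}t=\log2 .$$

Each update therefore at most doubles $\prod_i\nu_i$. After $k$ updates this product is at most $2^k(\log M)^d$, so its smallest factor is at most $2^{k/d}\log M$. ∎

We also need two elementary facts. Let $\mathrm{kl}(a,b)$ be the Kullback–Leibler divergence of a coin with logit $a$ from a coin with logit $b$. It is a Bregman divergence of $\log(1+e^z)$, whose second derivative is at most $\min\{1/4,e^{-|z|}\}$. Thus

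$$\mathrm{kl}(a,b)\le\frac{(a-b)^2}8,\qquad\text{and}\qquad\mathrm{kl}(a,b)\le\frac{b^2}8e^{-|b|/2}\le2e^{-|b|/4}\ \text{ if }|a-b|\le\frac{|b|}2. \tag{9}$$

Next, a Gaussian variable $X$ with any mean $a$ and standard deviation $\sigma$ satisfies

$$\Pr\big(|X|<\sqrt{\mathbb EX^2}/H\big)\le2/H\qquad(H\ge3). \tag{10}$$

If $\sigma=0$, this is trivial. If $\sigma\ge|a|$, bound the density by $1/(\sigma\sqrt{2\pi})$. If $0<\sigma<|a|$, the interval in (10) has length at most $2\sqrt2|a|/H$ and lies at distance at least $|a|/2$ from $a$. The density there is at most $1/(2|a|)$.

*Proof of Theorem 2.* Put $d=K-1$ and

$$H=100N^2,\quad A=4H^4,\quad L=4\log(200T),\quad\lambda_0=100K,\quad M=300H^2\gamma\lambda_0A^NL^2 .$$

Since $N\ge2$,

$$M\le K\gamma A^{N+1}\log^2(200T)\le K\gamma(12N)^{8(N+1)}\log^2(200T).$$

It therefore suffices to derive a contradiction from the assumption $T\ge M^{1/\beta}$.

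**Step 1: the prior.** Let $\xi\sim\mathcal N(0,I_d/\lambda_0)$ and $\theta=\frac B2(\xi,1)$. If $\|\xi\|\le1$, then $B/2\le\|\theta\|\le B$.

For an arm $\mathbf w=(\tilde{\mathbf w},w_K)$, define $\pi(\mathbf w)=\tilde{\mathbf w}/w_K$ if $w_K\ge1/2$, and $\pi(\mathbf w)=0$ otherwise. Assume $\|\xi\|\le1$, and write $\mathbf u=(\tilde{\mathbf u},u_K)$, so that $\tilde{\mathbf u}=u_K\xi$. In the first case,

$$\|\pi(\mathbf w)-\xi\|\le2\|(\tilde{\mathbf w}-\tilde{\mathbf u})-(w_K-u_K)\xi\|\le2\sqrt2\|\mathbf w-\mathbf u\|.$$

In the second case, $\|\mathbf w-\mathbf u\|\ge1/\sqrt2-1/2\ge\|\xi\|/5$. In both cases, (1) gives

$$\mathrm{gap}(\mathbf w)\ge\frac B{100}\|\xi-\pi(\mathbf w)\|^2. \tag{11}$$

**Step 2: an observer.** Let $\mathbf a_1,\dots,\mathbf a_J$, with $J\le N$, be the learner's distinct arms in order of first appearance. For $i<j$, let $z_{ij}=(\mathbf a_j-\mathbf a_i)^\top\theta$. This is an affine function of $\xi$.

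An observer runs alongside the learner and maintains a Gaussian law $\mathcal G_j=\mathcal N(\hat\xi_j,V_j^{-1})$, where $\mathcal G_0$ is the prior. For an affine function $z$, let $\|z\|_j$ and $\sigma_j(z)$ be its root mean square and standard deviation under $\mathcal G_j$. Define

$$\lambda_j=\lambda_{\min}(V_j),\qquad n_j=300H^2\gamma\lambda_{j-1},\qquad\varsigma_j=(An_j)^{-1/2},\qquad L_j=HLA^{(N-j)/2}.$$

Call a pair $i<j$ *linked* if $\|z_{ij}\|_{j-1}\le L_j$.

When $\mathbf a_j$ first appears, and before any further answer is generated, the observer receives the following observations with fresh independent noise.

* It sees $\xi$ plus Gaussian noise of covariance $((A-1)V_{j-1})^{-1}$.
* If some $i<j$ is linked to $j$, let $p$ be the largest such index. It sees $z_{pj}$ plus Gaussian noise of variance $\varsigma_j^2$.

The observer forms $\mathcal G_j$ by the usual Gaussian update and ignores the duel answers. In particular,

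$$V_j=AV_{j-1}+\varsigma_j^{-2}\,\nabla z_{pj}\nabla z_{pj}^\top, \tag{12}$$

where the last term is absent if there is no link. Both $\varsigma_j$ and $\sigma_j(z)$, for fixed $z$, are nonincreasing in $j$.

Let $\mathbb P$ be the law of this process with the true oracle. Let $\mathbb Q$ be its law when each duel between $\mathbf a_i$ and $\mathbf a_j$, $i<j$, is answered using $\hat z_{ij}=z_{ij}(\hat\xi_j)$ in place of $z_{ij}$. A duel of an arm with itself is a fair coin under both laws.

Under $\mathbb Q$, the answers and arms depend on $\xi$ only through observations already received. Hence $\mathcal G_{j-1}$ is the exact posterior when $\mathbf a_j$ is chosen, and $\mathcal G_j$ is the exact posterior after the update.

**Step 3: a good event.** Consider the event that $\|\xi\|\le1$ and that the following hold for all $j\le J$ and $i<j$:

$$\|z_{ij}\|_{j-1}/H\le|z_{ij}|\le H\|z_{ij}\|_{j-1}, \tag{13}$$

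$$|z_{ij}-\hat z_{ij}|\le H\sigma_j(z_{ij}), \tag{14}$$

$$\|\xi-\pi(\mathbf a_j)\|\ge1/(H\sqrt{\lambda_{j-1}}). \tag{15}$$

Under $\mathbb Q$, (10) and Markov's inequality bound the failure probability of (13) or (14) by $2/H+2/H^2$ for each pair. Projecting onto an eigenvector of $V_{j-1}$ with eigenvalue $\lambda_{j-1}$ shows that (15) fails with probability at most $1/H$. The good event thus has $\mathbb Q$-probability at least $1-0.01-2N^2/H=0.97$. Steps 4 and 5 take place on this event.

**Step 4: the simulation is accurate.** If $i<j$ is not linked, then (13) gives $|z_{ij}|\ge L_j/H\ge L$. By (12)–(14),

$$|z_{ij}-\hat z_{ij}|\le H\sigma_{j-1}(z_{ij})/\sqrt A\le|z_{ij}|/2 .$$

By (9), each duel of this pair has divergence at most $2e^{-L/4}=1/(100T)$.

For linked pairs, we show by induction on $j$ that

$$\sigma_j(z_{ij})\le(j-i)\varsigma_i. \tag{16}$$

Let $p$ be the largest index linked to $j$. The second observation gives $\sigma_j(z_{pj})\le\varsigma_j$, which settles the case $i=p$. If $i<p$ is also linked to $j$, then $z_{ip}=z_{ij}-z_{pj}$, and (13) gives

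$$\|z_{ip}\|_{p-1}\le H|z_{ip}|\le2H^2L_j=L_{j-1}\le L_p .$$

So $i$ is linked to $p$. By induction, $\sigma_j(z_{ij})\le\sigma_p(z_{ip})+\varsigma_j\le(p-i+1)\varsigma_i$, which proves (16).

Let $k_t$ be the divergence of the $\mathbb Q$-law of $r_t$ from its $\mathbb P$-law, given $\xi$ and everything before that answer. Suppose that $\Delta_t\le\gamma B$. By (11) and (15), $\mathbf a_i$ occurs at most $100H^2\gamma\lambda_{i-1}$ times among $\mathbf w_1,\dots,\mathbf w_t$. Each occurrence belongs to at most two duels, and $\mathbf w_0$ belongs to one. So $\mathbf a_i$ takes part in at most $n_i$ of the first $t$ duels. With (9), (14) and (16), we conclude that

$$\Delta_t\le\gamma B\quad\Longrightarrow\quad t\le\sum_{j\le J}n_j\quad\text{and}\quad\sum_{t'\le t}k_{t'}\le\frac1{100}+\sum_{i<j}\frac{n_iH^2N^2\varsigma_i^2}8\le\frac1{50}. \tag{17}$$

The last inequality holds because the sum over pairs is at most $N^4H^2/(16A)<1/100$.

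**Step 5: the arms run out.** Let $W_j=V_j/(\lambda_0A^j)$. By (12), these matrices evolve by updates of rank at most one, and $W_1=W_0=I_d$. The matrix determinant lemma and the bound $\sigma_{j-1}(z_{pj})\le L_j$ give

$$\frac{\det W_j}{\det W_{j-1}}\le1+n_jL_j^2=1+\frac{H^2}AM\lambda_{\min}(W_{j-1})\le M\lambda_{\min}(W_{j-1}).$$

The matrix $W_{J-1}$ is obtained from the identity by at most $N-2$ such updates. Lemma 4 therefore yields

$$\sum_{j\le J}n_j\le300H^2\gamma\lambda_0\,\lambda_{\min}(W_{J-1})\sum_{j\le N}A^{j-1}<M\lambda_{\min}(W_{J-1})\le M^{1/\beta}\le T .$$

By (17), $\Delta_T>\gamma B$ on the good event.

**Step 6: back to the true oracle.** Let $\zeta$ be the first round $t$ with $\Delta_t>\gamma B$ or $\sum_{t'\le t}k_{t'}>1/50$. Set $\zeta=T$ if there is no such round. Given $\xi$, both conditions are determined before $r_t$ is drawn. Steps 4 and 5 show that $\Delta_\zeta>\gamma B$ on the good event.

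Consider $\xi$ together with the whole history up to, but excluding, the answer $r_\zeta$. The laws $\mathbb Q$ and $\mathbb P$ differ only in how answers are generated. By the chain rule, their divergence on this history is $\mathbb E_{\mathbb Q}\sum_{t<\zeta}k_t\le1/50$. Pinsker's inequality bounds the total variation distance by $0.1$. Since $\Delta_T\ge\Delta_\zeta$,

$$\mathbb P\big(\Delta_T>\gamma B,\ \|\theta\|\le B\big)\ge0.87 .$$

Under $\mathbb P$, the observer has no effect on the learner. This contradicts the assumed guarantee. ∎

### 5.2 Optimality under the Unit Norm Bound

*Proof of Theorem 3(a).* Let $\bar{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$, so that $\Delta_T/T=\|\theta\|-\bar{\mathbf w}^\top\theta$. We prove two bounds.

First, take $\theta\sim\mathcal N(0,S^2I/K)$ with $S=\frac1{100}\min\{1,K/\sqrt T\}$. The Fisher information of one answer has trace at most $\|\mathbf w_t-\mathbf w_{t-1}\|^2/4\le1$. We use the van Trees inequality [Gill and Levit, 1995]: for a prior $\mathcal N(0,\sigma^2I_K)$ and a smooth likelihood whose Fisher information has trace at most $T$, every estimator has Bayes squared error at least $K^2/(K/\sigma^2+T)$.

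The posterior mean $\bar\theta$ therefore satisfies

$$\mathbb E\|\bar\theta\|^2\le S^2-\frac{S^2}{1+TS^2/K^2}\le\frac{TS^4}{K^2}\le(S/100)^2 .$$

Hence $\mathbb E\bar{\mathbf w}^\top\theta=\mathbb E\bar{\mathbf w}^\top\bar\theta\le S/100$. Also $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt K=\sqrt{2/\pi}\,S$. Thus $X=\Delta_T/T$ satisfies $\mathbb EX\ge0.78S$ and $\mathbb EX^2\le4S^2$.

By the Cauchy–Schwarz inequality, $\Pr(X>0.02S)\ge0.38^2>0.14$. Since $\Pr(\|\theta\|>1)\le10^{-4}$ and $\delta\le1/8$, it follows that

$$R\ge0.02ST\ge c\min\{T,K\sqrt T\}.$$

Second, take $\theta$ uniform on the sphere of radius $S$, where now $S^2=\min\{1,K\log(1/(5\delta))/T\}$. Let $\mathbb P$ be the true joint law, and let $\mathbb Q$ be the joint law when all answers are fair coins. Under $\mathbb Q$, the arms are independent of $\theta$. So $E=\{\bar{\mathbf w}^\top\theta\le0\}$ has $\mathbb Q(E)\ge1/2$, and (9) gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le TS^2/(2K)$.

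By data processing, $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\frac12\log(1/\mathbb P(E))-\log2$. Hence $\mathbb P(E)\ge\frac14e^{-TS^2/K}>\delta$. On $E$ we have $\Delta_T\ge ST$, so

$$R\ge ST\ge c\min\{T,\sqrt{KT\log(1/\delta)}\}.$$

The two bounds together prove the claim. ∎

*Proof of Theorem 3(b).* Take $\theta\sim\mathcal N(0,\sigma^2I)$ with $\sigma=1/(10\sqrt K)$. Generate the answers by comparing their probabilities with independent uniform variables. Condition on these variables and on the learner's random seed.

Number the arms in order of first appearance. As $\mathbf a_2,\dots,\mathbf a_K$ appear, apply the Gram–Schmidt process to the differences $\mathbf a_j-\mathbf a_1$, and reveal the coordinate of $\theta$ along each new direction. These coordinates determine the run until $\mathbf a_{K+1}$ is chosen or the run ends. They therefore determine all the arms. If necessary, reveal further orthogonal coordinates until there are exactly $K-1$.

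By rotation invariance, the revealed coordinates are independent $\mathcal N(0,\sigma^2)$ variables. Moreover, $\theta=\mathbf v+\sigma G\mathbf f$, where $\mathbf v$ is the revealed component, $\mathbf f$ is a unit vector orthogonal to the revealed directions, and $G$ is an independent standard normal variable. Put $\kappa=\|\mathbf v\|/\sigma$. Then $\mathbb E\kappa\le\sqrt K$ and $\Pr(\kappa<1/20)\le0.04$.

Given the revealed coordinates, $\mathbf u$ lies on a half circle, at angle $\arctan(G/\kappa)$. The density of this angle is at most

$$\sup_x\,(\kappa+x^2/\kappa)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\le0.4\kappa+0.3/\kappa .$$

The angles for which $\mathbf u$ lies within distance $\eta$ of a given arm form a set of length at most $\pi\eta$. For $\eta=1/(240K^{3/2})$, the probability that some arm is this close to $\mathbf u$ is at most

$$0.04+(K+1)\pi\eta\,(0.4\sqrt K+6)\le0.14 .$$

Finally, Markov's inequality gives $\Pr(\|\theta\|>1)\le0.01$. The Chernoff bound for a chi-squared variable gives $\Pr(\|\theta\|<0.01)\le(e/100)^{K/2}\le0.03$. With probability at least $0.8$, we thus have $\|\theta\|\le1$ and, by (1), every arm has gap at least $\eta^2/200$. Therefore $R\ge T\eta^2/200=cT/K^3$. ∎

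## 6 Conclusion and Future Work

We have studied how many distinct arms a linear logistic dueling bandit on the sphere needs. Under the assumptions of [Ding and Zhou, 2018], $K+2$ arms give the optimal order of regret, and fewer arms give linear regret. For larger known norm bounds, each halving of the exponent of $T$ in the norm-dependent term costs between $K-1$ and $K+2$ arms.

Several questions remain. We have not closed the gap between $K-1$ and $K+2$. The constant in Theorem 2 decays quickly with $N$, so that theorem concerns the exponent of $T$ and leaves open the best dependence on $K$ in the norm-dependent term. It would also be useful to determine the trade-off when the horizon or the norm bound is unknown, or when repeated comparisons of the same pair are correlated.
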